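# Near-Optimal Linear Relaxations of Geometric Transformations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers for geometric robustness enclose each transformed pixel between two linear functions of the transformation parameters. DeepG computes such constraints by sampling and is optimal in the limit of infinitely many samples. Later guarantees are quantitative, but reaching error $\epsilon$ with $d$ parameters costs $\epsilon^{-\Theta(d)}$. We remove the dimension from the exponent. For any composition of $n$ rotations, translations, shears and scalings, together with changes in brightness and contrast, we compute sound $\epsilon$-optimal constraints deterministically in $\tilde O(n^5(1+\Lambda/\epsilon)^2)$ operations. Here $\Lambda$ is the distance over which the pixel can move, times the largest contrast factor. Under the Strong Exponential Time Hypothesis, the exponent 2 is optimal, even for one fixed $4\times4$ image. We also show that on this image the error of DeepG with $N$ samples can be $\Omega(N^{-2/(d-1)})$.

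## 1 Introduction

To prove that a neural network is robust to geometric transformations, one bounds every pixel by linear functions of the parameters and passes these bounds to a verifier. Balunović et al. [1] posed the problem of finding the sound bounds of least volume. Their system DeepG fits a constraint to $N$ random samples and then shifts it until it is sound. Their main theorem says that, for every $\delta>0$ and all sufficiently large $N$, the result is with high probability within $\delta+\epsilon$ of optimal, where $\epsilon$ is the tolerance of the shift. The theorem gives no bound on $N$ or on the running time. The quantitative guarantees we know of treat the pixel as a general Lipschitz function, and their cost is exponential in the number of parameters.

Our key idea is that, however long the composition is, it only moves one point in the plane. We process the transformations one at a time and keep a short list of parameter choices, each represented by the point it reaches and the linear cost it has incurred. When two choices reach nearby points, we keep the cheaper one. Nearness is measured relative to the shape of the current list. As a result, the error depends only on how far the pixel can finally move, even if intermediate transformations distort the plane severely.

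**Main contributions** We prove the following.

- A deterministic algorithm computes sound $\epsilon$-optimal constraints for any composition, at a cost polynomial in its length and, up to logarithms, quadratic in $1/\epsilon$ (Theorem 1).
- No smaller exponent of $1/\epsilon$ is possible under the Strong Exponential Time Hypothesis (SETH), even with subexponential dependence on the length. Time polynomial in the length and in $\log(1/\epsilon)$ would imply $\mathrm P=\mathrm{NP}$ (Theorem 2).
- DeepG can need exponentially many samples, so no sharper analysis of that algorithm could give our bound (Theorem 3).

## 2 Related work

We review the closest guarantees and the sources of our techniques.

**Certification of geometric transformations** Singh et al. [2] certified rotations with interval bounds, and DeepG [1] introduced linear constraints for whole compositions. Batten et al. [3] extended its approach to piecewise linear constraints, and Durand et al. [4] applied Lipschitz optimization to homographies. Super-DeepG [5] solves the same sampled problem on a GPU and computes the shift on a uniform mesh. A mesh fine enough for tolerance $\epsilon$ has order $\epsilon^{-d}$ cells.

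**Optimal linear bounds for general functions** LinSyn [6] synthesizes sound bounds for activation functions. The closest work to ours is SOL, by Biktairov and Deshmukh [7]. It computes sound $\epsilon$-optimal bounds for any Lipschitz function, with a worst-case time bound of the form $\epsilon^{-\Theta(d)}$. Like SOL, we use the fact that the volume objective depends only on the value of the constraint at the center of the domain. Finite-sample bounds for sampled programs, and their deterioration in high dimension, are studied in scenario optimization [8, 9]. We know of no earlier optimality guarantee for geometric constraints at a cost polynomial in $d$.

**Approximation schemes** Trimming the states of a dynamic program is a classical technique [10, 11], as is the binary splitting of a range in knapsack problems [12]. Affine normalization before gridding comes from geometric coresets [13]. The norms in our analysis are a finite-horizon version of a construction of Rota and Strang [14]. We also use trees of convex hulls [15] and the ellipsoid method [16]. Our SETH bound starts from the Subset Sum lower bound of Abboud et al. [17].

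## 3 Background

We work in the model of [1] and fix one pixel $(x,y)$ of the transformed image. We write $|\cdot|$ for the Euclidean norm.

**Geometric image transformations** The spatial transformation $\mathcal T_\mu$ is a composition of $n\ge1$ elementary transformations, in any order and with repetitions allowed. Each has its own parameter $\mu_j\in[a_j,b_j]$. The preimage of the pixel is

$$z(\mu)=\mathcal T_\mu^{-1}(x,y)=\Phi_n(\mu_n)\circ\cdots\circ\Phi_1(\mu_1)(x,y),$$

where each $\Phi_j$ is of one of two kinds.

- An *additive* map is a rotation, a shear, or a translation along an axis. It satisfies $\Phi_j(t+t')=\Phi_j(t)\circ\Phi_j(t')$. Rotation ranges have length at most $2\pi$.
- A *scaling* map $\Phi_j(t)$ divides one or both coordinates by $t$. Here $a_j>0$.

A translation or scaling with two parameters counts as two elementary transformations. We allow fixed parameters, that is, $a_j=b_j$.

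**Interpolation** Pixel values lie in $[0,1]$, sit at points with odd integer coordinates, and are zero outside the image. Their bilinear interpolation $I$ is therefore 1-Lipschitz. With contrast $\alpha$ and brightness $\beta$, the transformed pixel has the value

$$f(\kappa)=\alpha I(z(\mu))+\beta,\qquad \kappa=(\alpha,\beta,\mu)\in h,$$

where $h$ is a box of dimension $d\le n+2$. Define

$$D=\max_{\mu,\mu'}|z(\mu)-z(\mu')|,\qquad \Lambda=D\cdot\max_h|\alpha|.$$

If the preimage stays inside the image, then $D$ is at most the length of the image diagonal.

**Running example** Let $I_0$ interpolate the $4\times4$ image on $\{\pm1,\pm3\}^2$ that is 0 at $z^*=(1,1)$ and 1 elsewhere. For $\|v\|_\infty\le2$,

$$I_0(z^*+v)=1-\left(1-\tfrac{|v_1|}2\right)\left(1-\tfrac{|v_2|}2\right)\ge\tfrac12\|v\|_\infty.\tag{1}$$

Alternating $m$ rotations by angles $\phi_k\in[-\pi,\pi]$ with fixed translations gives a composition of length $O(m)$ with

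$$z(\phi)=z^*+\frac1m\sum_{k=1}^m(\cos\theta_k-1,\ \sin\theta_k),\qquad\theta_k=\phi_1+\dots+\phi_k.$$

We take $\alpha\in[0,1]$ and $\beta=0$. This example has $d=m+1$ parameters and $\Lambda\le2$.

**Problem statement** An affine function $\ell$ is a *sound* lower constraint if $\ell\le f$ on $h$. Its loss $L(\ell)$ is the mean of $f-\ell$ over $h$. Let $L^*$ be the least loss of a sound constraint. We seek an *$\epsilon$-optimal* constraint: a sound $\ell$ with $L(\ell)\le L^*+\epsilon$. Upper constraints reduce to lower ones by negating $\alpha$ and $\beta$.

## 4 Near-optimal linear constraints via trimming and cutting planes

This section describes the algorithm and states its guarantee.

**Motivation** For a given slope, finding the best sound intercept is a global minimization over $h$. The nonlinear part of the objective sees $\mu$ only through the point $z(\mu)$, and the linear part is a sum over the transformations. We use this structure to find the intercept. The search for the slope is then a concave problem.

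**Optimization problem** Rescale the nonfixed coordinates of $\kappa$ so that $h=[-1,1]^d$. The symbols $\alpha,\beta,\mu$ keep their original units. Let $\xi_0$ be the value of $I(z(\mu))$ at the center, and put

$$g(\kappa)=\alpha\,\big(I(z(\mu))-\xi_0\big).$$

Since $f-g$ is affine, it suffices to find an $\epsilon$-optimal constraint for $g$. Note that $|g|\le\Lambda$ and $g(0)=0$.

The mean of $w^T\kappa+b$ over $h$ is $b$, and this constraint is sound exactly when

$$b\le\psi(w):=\min_{\kappa\in h}\big(g(\kappa)-w^T\kappa\big).$$

We therefore need $(w,b)$ with $\psi^*-\epsilon\le b\le\psi(w)$, where $\psi^*=\max\psi$.

**Step 1: Compute a short list of parameters** This step takes a linear cost $u^T\mu$ and an accuracy $\eta\in(0,\frac12]$. Set

$$K=\lceil\log_2(32n/\eta)\rceil,\qquad M=\lceil14nK/\eta\rceil.$$

Let $e_j$ be an endpoint of $[a_j,b_j]$ that minimizes $u_jt$. We call it the *cheap* endpoint and denote the other one by $e_j'$.

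We divide the composition into $S\le nK$ *stages*. A scaling map is one stage, whose choices are all $t\in[a_j,b_j]$. For an additive map we only use the values

$$\mu_j=e_j+(e_j'-e_j)\sum_{k=1}^K\sigma_k2^{-k},\qquad\sigma_k\in\{0,1\}.\tag{2}$$

By additivity, this map splits into $K$ binary stages. The $k$-th one chooses the increment $t=\sigma_k2^{-k}(e'_j-e_j)$, with $e_j$ added when $k=1$. In every stage, choosing $t$ applies $\Phi_j(t)$ and costs $u_jt$.

A *path* $p$ of length $s$ is a sequence of choices for the first $s$ stages. It has a position $x(p)\in\mathbb R^2$ and a total cost $c(p)$. A path of length $S$ determines an admissible $\mu$, and its position and cost are $z(\mu)$ and $u^T\mu$. We store each path by its position, cost and last choice, with a pointer to its predecessor.

**Algorithm 1** Trimming with adaptive parallelograms

```
1: Input: u, η
2: P := {empty path}
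3: for s := 1 to S do
4:     if stage s is binary then Q := both extensions of each path in P
5:     else Q := the extensions of P selected by Lemma 3
6:     enclose the positions of Q in the parallelogram of Lemma 2
7:     cut the parallelogram into M × M equal cells
8:     P := one cheapest path of Q from each nonempty cell
9: return P
```

**Lemma 1.** *Algorithm 1 uses $O(n^3\eta^{-2}\log^4(n/\eta))$ operations and returns at most $M^2$ parameter vectors. For every admissible $\mu$, some returned $\mu'$ satisfies*

$$u^T\mu'\le u^T\mu\qquad\text{and}\qquad|z(\mu')-z(\mu)|\le\eta D.$$

The two subroutines and the proof are in Appendices A.1–A.3. The cost inequality has no error term, so the guarantee is uniform in $u$.

**Step 2: Bound the intercept for a given slope** We first estimate $\Lambda$ by running Algorithm 1 once with $u=0$ and $\eta=\frac14$. The returned positions have diameter between $D/2$ and $D$. Twice the diagonal of their bounding box, multiplied by $\max|\alpha|$, is thus a number $\hat\Lambda\in[\Lambda,3\Lambda]$. If $\hat\Lambda\le\epsilon/2$, we output the constant constraint $-\hat\Lambda$.

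Otherwise, given a slope $w$, we run Algorithm 1 with $\eta=\epsilon/(4\hat\Lambda)$. We choose $u$ so that $u^T\mu$ is the part of $-w^T\kappa$ that depends on $\mu$. We then minimize $g(\kappa)-w^T\kappa$ over the returned vectors and the endpoints of the ranges of $\alpha$ and $\beta$. The objective is affine in $(\alpha,\beta)$ and $I$ is 1-Lipschitz. By Lemma 1, the resulting point $\kappa$ and value $v$ satisfy

$$\psi(w)\le v=g(\kappa)-w^T\kappa\le\psi(w)+\epsilon/4.\tag{3}$$

**Step 3: Optimize the slope** We run the ellipsoid method, starting from the ball of radius $3\hat\Lambda$ around the origin. At the current center $w_k$, Step 2 gives $(\kappa_k,v_k)$. If $\kappa_k=0$, we stop. Otherwise we retain the half of the ellipsoid on which $(w-w_k)^T\kappa_k\le0$. We perform at most

$$J=1+\big\lceil2d(d+1)\ln(6\sqrt d\,\hat\Lambda/\epsilon)\big\rceil$$

iterations. For the index $k$ with the largest $v_k$, we output $w_k^T\kappa+v_k-\epsilon/4$.

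**Near-optimal constraints** We count arithmetic operations, comparisons, rounding, square roots, sines, cosines and memory accesses at unit cost.

**Theorem 1.** *For every image, pixel, composition of length $n$, box $h$ and $\epsilon>0$, Steps 1–3 deterministically compute a sound lower constraint $\ell$ with $L(\ell)\le L^*+\epsilon$. They use*

$$O\big(n^5R^2\log^5(nR)\big)\ \text{operations},\qquad R=2+\Lambda/\epsilon.$$

*If the input, including $\epsilon$, is rational and has $B$ bits, a rational $\epsilon$-optimal constraint can be computed in time $R^2\,\mathrm{poly}(B)$. The same holds for upper constraints.*

The proof is in Appendices A.4 and A.5. The operation bound uses only that $I$ is Lipschitz and can be evaluated in constant time. It therefore holds for any such interpolation, with $\Lambda$ multiplied by the Lipschitz constant.

## 5 Lower bounds and comparison

We show that the exponent in Theorem 1 cannot be lowered, and that sampling cannot attain it.

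**Optimality of the exponent** The lower bound needs neither a large image nor a large displacement.

**Theorem 2.** *Consider only the image $I_0$, the pixel $z^*$, $\alpha=1$, $\beta=0$, and compositions of uniform scalings and translations with rational ranges of positive length and $D\le1$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes an $\epsilon$-optimal lower constraint in time $\mathrm{poly}(B)$.*
2. *Under SETH, for every $\rho\in(0,2)$, no algorithm does so in time $2^{o(n)}\epsilon^{-(2-\rho)}\mathrm{poly}(B)$.*

The proof is in Appendix B.1.

**Comparison with DeepG** DeepG draws $N$ independent uniform samples $\kappa_i\in h$. It chooses an affine $\ell'$ that maximizes $\frac1N\sum_i\ell'(\kappa_i)$ subject to $\ell'(\kappa_i)\le f(\kappa_i)$ for all $i$. It then subtracts a constant to make $\ell'$ sound.

**Theorem 3.** *In the running example, let $m\ge4$ and $N\ge10^5$. With probability at least $\frac12$, the output $\ell$ of DeepG satisfies*

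$$L(\ell)-L^*\ge N^{-2/m}/576,$$

*even if the shift is computed exactly.*

The proof is in Appendix B.2. This lower bound exceeds $\epsilon$ until $N\ge(576\epsilon)^{-m/2}$. On the same example, Theorem 1 reaches error $\epsilon$ in $\tilde O(m^5\epsilon^{-2})$ operations.

Table 1: Guarantees for sound $\epsilon$-optimal constraints. Lipschitz constants and $\Lambda$ are treated as constants.

| Method | Optimality | Worst-case cost bound |
|---|---|---|
| DeepG [1] | in the limit, with high probability | none given; $\epsilon^{-\Omega(d)}$ samples by Theorem 3 |
| SOL [7] | deterministic | $\epsilon^{-\Theta(d)}$ |
| Theorem 1 | deterministic | $\tilde O(n^5\epsilon^{-2})$ |

These are worst-case results. The exponent improves on that of a uniform mesh from $d=3$ onward. We have not optimized the factor $n^5$ or implemented the method, and we make no claim about its practical speed on short compositions.

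## 6 Conclusion

We replaced the asymptotic optimality guarantee for geometric constraints with a deterministic one, whose cost is polynomial in the length of the composition and nearly quadratic in $\Lambda/\epsilon$. Under SETH, the quadratic dependence is the best possible.

## A Additional details of the method

### A.1 Trimming

For $0\le s\le S$, define the norm

$$\|v\|_{(s)}=\sup_A|Av|,$$

where $A$ ranges over the linear parts of all compositions of choices for stages $s+1,\dots,S$. The algorithm never evaluates these norms. They have three properties.

- **(N1)** $\|\cdot\|_{(S)}$ is the Euclidean norm.
- **(N2)** If $A$ is the linear part of a choice at stage $s+1$, then $\|Av\|_{(s+1)}\le\|v\|_{(s)}$.
- **(N3)** Any paths $p,p'$ of length $s$ satisfy $\|x(p)-x(p')\|_{(s)}\le D$.

The first two follow from the definition. For (N3), complete $p$ and $p'$ with the same choices. The two final positions are values of $z$, and they differ by $A(x(p)-x(p'))$.

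Let $P,Q$ be sets of paths of length $s$. We say that $P$ *covers $Q$ with radius $r$* if for every $q\in Q$ there is $p\in P$ with

$$c(p)\le c(q)\qquad\text{and}\qquad\|x(p)-x(q)\|_{(s)}\le r.$$

Radii add when covers are composed.

**Lemma 2.** *Given a finite nonempty $X\subset\mathbb R^2$, one can compute in $O(|X|)$ operations a possibly degenerate parallelogram $\Pi=o+[0,1]g_1+[0,1]g_2$ containing $X$, with the following property. In every norm in which $X$ has diameter at most $D$, we have $\|g_1\|\le D$ and $\|g_2\|\le2D$.*

*Proof.* If $X$ is a single point, take $g_1=g_2=0$. Otherwise, choose a coordinate functional $\xi$ that is not constant on $X$. Let $x^+$ and $x^-$ maximize and minimize it on $X$. Put $g_1=x^+-x^-$ and rescale $\xi$ so that $\xi(g_1)=1$.

The projection $\pi(v)=v-\xi(v)g_1$ maps $X$ into the line $\ker\xi$. Let $y^\pm\in X$ have the two extreme projections, and put $g_2=\pi(y^+-y^-)$. Since $v=\xi(v)g_1+\pi(v)$, the choice $o=\xi(x^-)g_1+\pi(y^-)$ gives $X\subset\Pi$.

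Clearly $\|g_1\|\le D$. Also $|\xi(y^+-y^-)|\le1$, so $\|g_2\|\le\|y^+-y^-\|+\|g_1\|\le2D$. ∎

By (N3) and Lemma 2, every cell in Line 7 has diameter at most $3D/M$ in $\|\cdot\|_{(s)}$. Hence the set kept in Line 8 covers $Q$ with radius $3D/M$.

### A.2 Scaling stages

Binary splitting does not apply to scalings, because the maps compose multiplicatively while the cost is linear in $t$. We instead move the points onto a few invariant lines.

**Lemma 3.** *Let $P$ consist of at most $M^2$ paths of length $s$, and let stage $s+1$ be a scaling. In $O(M^2\log^2M)$ operations one can select $O(M^2)$ extensions of paths in $P$ that cover all such extensions with radius $4D/M$.*

*Proof.* Let the stage apply $\Phi(t)$ at cost $ut$ for $t\in[a,b]$, and let $e$ be the cheap endpoint. Denote the positions and costs in $P$ by $x_i$ and $c_i$. Write $(i,t)$ for the extension of path $i$ by $t$.

*Moving to lines.* Enclose the $x_i$ in the parallelogram $\Pi$ of Lemma 2. Divide each side into $M$ equal parts, and let $\Gamma$ be the set of at most $4M$ division points, corners included. Rounding along a side moves any of its points to a point of $\Gamma$ at $\|\cdot\|_{(s)}$-distance at most $D/M$. Define $\tilde x_i$ as follows.

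- If one coordinate is scaled, follow that coordinate direction from $x_i$ to a point $x_i'$ on a side of $\Pi$. Round $x_i'$ to $\gamma\in\Gamma$ and put $\tilde x_i=x_i+\gamma-x_i'$.
- If both coordinates are scaled and $x_i\ne0$, take $\tau\ge1$ such that $\tau x_i$ is on a side of $\Pi$. Round $\tau x_i$ to $\gamma\in\Gamma$ and put $\tilde x_i=\gamma/\tau$. If $x_i=0$, put $\tilde x_i=0$.

In both cases $\|\tilde x_i-x_i\|_{(s)}\le D/M$. The points $\tilde x_i$ lie on $O(M)$ lines, which are parallel to the scaled axis in the first case and pass through the origin in the second. Assign each point to one such line containing it. Each line is invariant under $\Phi(t)$ and has an affine coordinate $r$ in which $\Phi(t)$ acts as $r\mapsto r/t$.

Call $\Phi(t)\tilde x_i$ the *proxy* of $(i,t)$. By (N2), it is within $D/M$ of the true position of $(i,t)$. Here and in the rest of the proof, distances are in $\|\cdot\|_{(s+1)}$.

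*Selection.* Consider one line, and let $r_i$ be the coordinates of its points. All their proxies lie in the smallest segment containing the numbers $r_i/a$ and $r_i/b$. The endpoints of this segment are proxies, so by (N3) its length is at most $D+2D/M\le2D$. Place $M+1$ equally spaced marks on it, endpoints included.

Select $(i,e)$ for every $i$. For each nonzero mark $\nu$, also select a cheapest extension on this line whose proxy is $\nu$, if one exists. Over all lines, this selects $O(M^2)$ extensions.

*Covering.* Given $(i,t)$, move $t$ toward $e$. Stop as soon as $t=e$ or $r_i/t$ is a nonzero mark. The cost does not increase. If $r_i=0$, the proxy does not move. If $r_i\neq0$, the proxy is never zero, so it crosses no mark and moves by at most $2D/M$.

At the stopping point, some selected extension has the same proxy and no greater cost. Passing from the two proxies to the true positions adds at most $2D/M$. The total is $4D/M$.

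*Running time.* For a mark $\nu$, we must minimize $c_i+(u/\nu)r_i$ over those $i$ with $r_i$ between $a\nu$ and $b\nu$. Sort the points of the line by $r_i$ and build a balanced binary tree on them. At each node, store the lower convex hull of the pairs $(r_i,c_i)$ below it. Over all lines this takes $O(M^2\log M)$ operations.

A query range is a union of $O(\log M)$ nodes, and binary search minimizes the linear objective on each hull. Each of the $O(M^2)$ marks therefore costs $O(\log^2M)$ operations. ∎

### A.3 Proof of Lemma 1

*Rounding the additive parameters.* Fix all parameters except one additive parameter $t$, whose range has length $\omega>0$. Let $\zeta(t)$ be the final position. We claim that

$$|\zeta'(t)|\le16D/\omega.\tag{4}$$

For a translation or a shear, $\zeta$ is affine, so $|\zeta'|\le D/\omega$. For a rotation, $\zeta(t)=\zeta_0+\zeta_1\cos t+\zeta_2\sin t$ with constant vectors $\zeta_i$. Every function of this form satisfies

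$$2\sin\tau\;\zeta'(t)=2(1+\cos\tau)\big(\zeta(t+\tau)-\zeta(t)\big)-\big(\zeta(t+2\tau)-\zeta(t)\big),$$

as one checks on the basis $1$, $\cos(\cdot-t)$, $\sin(\cdot-t)$. Take $\tau=\pm\omega/4$, with the sign chosen so that $t+2\tau$ is in the range. The right side has norm at most $5D$. Since $|\tau|\le\pi/2$, we have $|\sin\tau|\ge\omega/(2\pi)$. Thus $|\zeta'(t)|\le5\pi D/\omega$, which proves (4).

Given $\mu$, round its additive parameters one at a time toward their cheap endpoints, to values of the form (2). The cost does not increase. By (4), the final position moves by at most $16n2^{-K}D\le\eta D/2$. The rounded vector corresponds to a path of length $S$.

*Covering all paths.* We show by induction that after stage $s$ the list covers all paths of length $s$ with radius $7sD/M$. This is clear for $s=0$.

Suppose a listed path $p$ covers a path $q$ with radius $r$. By (N2), this remains true after both are extended by the same choice. Lines 4–5 add at most $4D/M$ to the radius, by Lemma 3. Lines 6–8 add at most $3D/M$. This completes the induction.

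By (N1), the final radius is Euclidean, and it is at most $7nKD/M\le\eta D/2$. Together with the rounding error, this gives $\eta D$.

*Running time.* There are at most $nK$ binary stages, each costing $O(M^2)$, and at most $n$ scaling stages, each costing $O(M^2\log^2M)$. Substituting $K$ and $M$ gives the stated bound. ∎

### A.4 Proof of Theorem 1

If $\hat\Lambda\le\epsilon/2$, the constant $-\hat\Lambda$ is sound. Its error is at most $\epsilon/2$ because $\psi^*\le g(0)=0$. Assume from now on that $\hat\Lambda>\epsilon/2$.

*Soundness.* By (3), $v_k-\epsilon/4\le\psi(w_k)$ for every $k$.

*Optimality.* We show that some $v_k$ is at least $\psi^*-\epsilon/2$. If some $\kappa_k=0$, then $v_k=g(0)\ge\psi^*$. So assume that all $J$ cuts are made.

The function $\psi$ is 1-Lipschitz in the $\ell_1$ norm. It satisfies $\psi(0)\ge-\Lambda$ and $\psi(w)\le\Lambda-\|w\|_1$. Hence it has a maximizer $w^*$ with $\|w^*\|_1\le2\Lambda$.

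Let $W$ be the Euclidean ball of radius $\epsilon/(2\sqrt d)$ around $w^*$. It lies in the initial ellipsoid, and $\psi\ge\psi^*-\epsilon/2$ on $W$.

An ellipsoid update takes $O(d^2)$ operations, contains the retained half, and multiplies the volume by at most $e^{-1/(2d+2)}$ [16, Chapter 3]. For $d=1$ it is bisection. After $J$ updates the volume is smaller than that of $W$. Some cut $k$ therefore discards a point $w\in W$, which means $w^T\kappa_k>w_k^T\kappa_k$. Consequently,

$$\psi^*-\epsilon/2\le\psi(w)\le g(\kappa_k)-w^T\kappa_k<v_k.$$

The output intercept is thus at least $\psi^*-3\epsilon/4$. Adding back the affine function $f-g$ gives a sound $\ell$ with $L(\ell)\le L^*+3\epsilon/4$.

*Running time.* We call Algorithm 1 $O(n^2\log(nR))$ times, with $1/\eta=O(R)$. By Lemma 1, these calls cost $O(n^5R^2\log^5(nR))$ operations, and they dominate the remaining work. ∎

### A.5 Finite precision

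It remains to prove the bound for rational input. We have $n\le B$. The coefficients of all partial compositions, their derivatives in the parameters, and $R$ are bounded by $2^{\mathrm{poly}(B)}$. In particular, $S$ and $J$ are polynomial in $B$.

Given $\delta=2^{-\mathrm{poly}(B)}$, choose a sufficiently large precision $p=\mathrm{poly}(B)$ and change Algorithm 1 in two ways.

1. Replace the sines and cosines in the rotation stages by $p$-bit approximations. This moves the final position of every path by at most $\delta$. The covering argument only requires binary stages to be affine, so it holds for the modified stages with $D+2\delta$ in place of $D$.
2. After each scaling stage, round the retained choices toward the cheap endpoint, onto the grid of spacing $2^{-p}(b_j-a_j)$. This increases no cost and adds at most $\delta$ to the covering radius.

Every stored position and cost now comes from at most $S$ rational choices and maps of polynomial size, so it has $\mathrm{poly}(B)$ bits. Each auxiliary number in Lemmas 2 and 3 is a rational expression of constant size in such numbers. Lemma 1 holds with distance $\eta D+O(n\delta)$ and with the same exact cost inequality.

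In Step 2, enlarge the estimate of $D$ by $O(n\delta)$, and use rational approximations of $\xi_0$ and of the values of $g$. In Step 3, use the rounded ellipsoid update of [16, Section 3.2]. It works with polynomially many bits, contains the retained half, and reduces the volume by a factor $e^{-\Omega(1/d)}$, so $O(J)$ iterations suffice.

Choose $\delta$ and the precision so that the additional errors in (3) total at most $\epsilon/16$. Lowering the output by a further $\epsilon/8$ then preserves soundness. The extra loss is less than the $\epsilon/4$ left unused in Appendix A.4. Each operation takes $\mathrm{poly}(B)$ time, which gives the bound $R^2\,\mathrm{poly}(B)$. ∎

## B Additional details for the lower bounds

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 2

We use the NP-hardness of Subset Sum and the following result of [17]. *Under SETH, for every $\rho'>0$ there is $\delta'>0$ such that Subset Sum with $k$ positive integers and target $T$ cannot be solved in time $O(T^{1-\rho'}2^{\delta'k})$.*

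**From Subset Sum to planar partition** An instance of *planar partition* consists of vectors $v_1,\dots,v_m\in\mathbb Z^2$ with $\|v_i\|_\infty\le V$, where $V\ge1$ is an integer. It asks whether $\sum_is_iv_i=0$ for some $s\in\{\pm1\}^m$.

Take a Subset Sum instance $x_1,\dots,x_k\le T$ and let $Q=\lfloor\sqrt T\rfloor+1$. Write $x_i=Qx_i'+x_i''$ and $T=QT'+T''$, with digits in $\{0,\dots,Q-1\}$. Put $v_i=(x_i',x_i'')$. A subset sums to $T$ exactly when its vectors sum to

$$\tau_j=(T'-j,\ T''+jQ)$$

for some carry $j\in\{0,\dots,k\}$.

For each $j$, append the vector $v_{k+1}=2\tau_j-\sum_{i\le k}v_i$. We may normalize a sign vector so that $s_{k+1}=-1$. Its signed sum is then $2(\sum_{i\le k:\,s_i=1}v_i-\tau_j)$. So Subset Sum reduces to $k+1$ instances of planar partition, with $m=k+1$ and $V=O(k\sqrt T)$.

**The transformation** Given an instance of planar partition, set

$$q=1+\frac1{4m},\quad a=\ln q,\quad c=\frac{q+q^{-1}}2,\quad r=\frac{q-q^{-1}}2,\quad\gamma=\frac1{800m^3V}.$$

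Then $\frac1{5m}\le a\le\frac1{4m}$ and $r=\sinh a\ge a$. We use $2m$ uniform scalings with factors

$$\lambda_i\in[q^{-1},q]=[c-r,\,c+r].$$

Write $P_0=1$ and $P_i=\lambda_1\cdots\lambda_i$. Every product of distinct factors lies in $[e^{-1/2},e^{1/2}]\subset[\frac12,2]$. Define

$$F(\lambda)=\sum_{k=1}^m(P_{2k}-1)\,(1,0)+\gamma\sum_{k=1}^m(P_{2k-1}-c)\,v_k.$$

Alternating the scalings with translations by $t_0,\dots,t_{2m}\in\mathbb R^2$ gives

$$\mathcal T(z)=t_0+\lambda_1\big(t_1+\lambda_2(\cdots+\lambda_{2m}(t_{2m}+z))\big)=P_{2m}z+\sum_{i=0}^{2m}P_it_i.$$

The function $F$ is a linear combination of the $P_i$ with rational vector coefficients. We can therefore fix rational $t_i$ such that $\sum_iP_it_i=(1-P_{2m})z^*+F/(12m)$. Then

$$\mathcal T^{-1}(z^*)=z^*-\frac{F(\lambda)}{12mP_{2m}}.$$

Since $\|F\|_\infty\le2m$, this point is within $\frac13$ of $z^*$ in each coordinate. Hence $D\le2\sqrt2/3$. By (1),

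$$f(\lambda)\ge\frac{\|F(\lambda)\|_\infty}{48m},\qquad\text{and } f(\lambda)=0\text{ whenever }F(\lambda)=0.\tag{5}$$

Put $y_i=\ln\lambda_i$. Call $y$ *paired* if $y=a(s_1,-s_1,\dots,s_m,-s_m)$ for some sign vector $s$. At a paired point, $P_{2k}=1$ and $P_{2k-1}=c+s_kr$, so

$$F=\gamma r\sum_ks_kv_k.\tag{6}$$

**If a partition exists** The sign vectors $s$ and $-s$ give opposite vertices of the box. By (5) and (6), $f$ vanishes at both. Every sound constraint is therefore at most 0 at the center.

**If no partition exists** We construct a sound constraint that is positive at the center. Let $\delta=\delta(\lambda)$ be the $\ell_1$ distance from $y$ to a nearest paired point. Then $\delta\le4ma\le1$. Each $P_i$ differs by at most $2\delta$ from its value at that point. The signed sum in (6) is a nonzero integer vector, and $\gamma V\le1$, so

$$\|F\|_\infty\ge\gamma a-4m\delta.\tag{7}$$

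This bound is useful near the paired points. To handle the other points, we prove that the first coordinate of $F$ satisfies

$$F_1(\lambda)\ge A(\lambda)+\frac{\delta}{200m^2}\tag{8}$$

for some affine function $A$ that vanishes at the center $(c,\dots,c)$.

First, consider $H(y)=y-a(e^y-c)/r$ on $[-a,a]$. It vanishes at both endpoints, and $H''(y)=-ae^y/\sinh a\le-\frac12$. Thus $H(y)\ge(a^2-y^2)/4$, which gives

$$y_i\ge\frac ar(\lambda_i-c)+\frac a4(a-|y_i|).$$

Let $Y_k=\sum_{i\le2k}y_i$ and $\Delta=\sum_i(a-|y_i|)$. As $|Y_k|\le\frac12$, we have $P_{2k}-1=e^{Y_k}-1\ge Y_k+Y_k^2/4$. Every $y_i$ occurs in $Y_m$, so summing over $k$ gives

$$\sum_k(P_{2k}-1)\ge\frac ar\sum_k\sum_{i\le2k}(\lambda_i-c)+\frac14\Big(a\Delta+\sum_kY_k^2\Big).\tag{9}$$

Next, we claim that

$$a\Delta+\sum_kY_k^2\ge a^2\delta.\tag{10}$$

Let $\hat y$ be a vertex of $[-a,a]^{2m}$ nearest to $y$. Its $\ell_1$ distance from $y$ is $\Delta$. If $\hat y$ is paired, then $\delta\le\Delta$ and (10) follows. Otherwise, let $k$ be the first index with $\hat y_{2k-1}=\hat y_{2k}$. Then $|\sum_{i\le2k}\hat y_i|=2a$, so $\Delta\ge a$ or $|Y_k|\ge a$. In either case the left side of (10) is at least $a^2\ge a^2\delta$.

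Finally,

$$P_{2k-1}-c=(\lambda_{2k-1}-c)+\lambda_{2k-1}(P_{2k-2}-1).$$

The first term on the right is affine and vanishes at the center. The second has absolute value at most $4\delta$. Combining this with (9) and (10) gives

$$F_1\ge A+\big(a^2/4-4m\gamma V\big)\delta,$$

with $A$ affine and zero at the center. Since $a^2/4\ge1/(100m^2)$ and $4m\gamma V=1/(200m^2)$, this proves (8).

Now add $800m^3$ times (8) to (7). The terms in $\delta$ cancel, leaving

$$(1+800m^3)\|F\|_\infty\ge\gamma a+800m^3A(\lambda).$$

By (5), dividing the right side by $48m(1+800m^3)$ gives a sound constraint. Its value at the center is at least

$$\frac{1}{800\cdot5\cdot48\cdot801\,m^8V}>6\epsilon,\qquad\text{where }\epsilon:=\frac1{10^9m^8V}.$$

**Completing the reduction** To give every range positive length, let each coordinate of each $t_i$ vary by $\pm\epsilon/(10m)$. The preimage moves by at most $(2m+1)\cdot2\sqrt2\,\epsilon/(10m)<\epsilon$. Hence $D\le1$, and $f$ changes by less than $\epsilon$.

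If a partition exists, the two zeros of $f$ still have the center as their midpoint, so every sound constraint is at most 0 there. If no partition exists, some sound constraint exceeds $5\epsilon$ at the center, so every $\epsilon$-optimal constraint is positive there. Evaluating an $\epsilon$-optimal constraint at the center therefore decides planar partition.

The instance has $n=6m+2$ and $B=\mathrm{poly}(m,\log V)$, and it is constructed in polynomial time. This proves part 1.

For the instances obtained from Subset Sum, $1/\epsilon=O(k^9\sqrt T)$. An algorithm as in part 2 would thus solve Subset Sum in time $2^{o(k)}T^{1-\rho/2}\,\mathrm{polylog}\,T$. This contradicts [17] with $\rho'=\rho/4$. ∎

### B.2 Proof of Theorem 3

Write $f=\alpha G(\phi)$, where $G(\phi)=I_0(z(\phi))\in[0,1]$. We have $f\ge0$, and $f$ vanishes at the center. The zero constraint is therefore optimal, and the error $E=L(\ell)-L^*$ of a sound $\ell$ is minus its value at the center.

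*Near-optimal constraints are almost constant.* Write

$$\ell=-E+p\,(2\alpha-1)+q^T\phi/\pi.$$

Since $f=0$ on $\{\phi=0\}$, soundness gives $|p|\le E$. Since $f=0$ on $\{\alpha=0\}$, it also gives $\|q\|_1\le E+p\le2E$. Any two values of $\ell$ on $h$ thus differ by at most $6E$. The same holds for the unshifted constraint $\ell'$.

*Small values of $G$ are rare.* Reduced modulo $2\pi$ to $[-\pi,\pi]$, the angles $\theta_k$ of a uniform sample are independent and uniform. Put $U_k=\theta_k/\pi$. By (1),

$$G\ge\frac1m\sum_k\sin^2(\theta_k/2)\ge\frac1m\sum_kU_k^2.$$

For $t>0$, Markov's inequality gives

$$\Pr(G\le t)\le e^m\big(\mathbb E\,e^{-U_1^2/t}\big)^m\le\big(e\sqrt{\pi t}/2\big)^m\le(6t)^{m/2}.$$

Set $t=N^{-2/m}/12$ and consider three events.

- Every sample has $G\ge t$. This fails with probability at most $N(6t)^{m/2}=2^{-m/2}\le\frac14$.
- The sampled contrasts have mean at least $\frac14$. By Hoeffding's inequality, this fails with probability at most $e^{-N/8}$.
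- Some sample $\kappa_j$ has $\alpha\le t/8$. This fails with probability at most $e^{-Nt/8}\le e^{-\sqrt N/96}$.

For $N\ge10^5$, all three hold with probability at least $\frac12$. In that case the constraint $t\alpha$ is feasible for the sampled program, and $\ell'(\kappa_j)\le f(\kappa_j)\le t/8$. Optimality of $\ell'$ gives

$$\frac t4\le\frac1N\sum_i\ell'(\kappa_i)\le\ell'(\kappa_j)+6E\le\frac t8+6E.$$

Hence $E\ge t/48=N^{-2/m}/576$. ∎
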